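\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\def\Z{\mathbb Z}
\def\E{\mathbb E}
\def\cX{\mathcal X}
\def\cC{\mathcal C}
\def\cB{\mathcal B}
\def\cY{\mathcal Y}
\def\ML{P_{\mathrm{ML}}}
\def\one{\mathbf 1}

\begin{document}

\title{Approximately Matched Metrics\\ for Memoryless Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many channels have no metric for which nearest neighbor decoding coincides with maximum likelihood decoding. We study how much is lost by using a metric anyway. Consider a discrete memoryless channel with equal input and output alphabets and positive transition probabilities, on which each received letter is most likely when that same letter is sent. We construct a metric on words of length $n$ whose error probability is within $O(n^{-1/2})$ of that of maximum likelihood decoding \emph{for every code}. For error probabilities down to $e^{-L}$, with $\log n\le L\le n$, the logarithm of the ratio of the two is $O(L^{3/2}n^{-1/2})$. If the transition matrix is also irreversible and nonsingular, no metric improves on either order.
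\end{abstract}

\section{Introduction}

A metric is \emph{matched} to a channel if nearest neighbor (NN) decoding and maximum likelihood (ML) decoding make the same decisions for every code. The standard example is the Hamming metric on the binary symmetric channel. Matching lets one treat a probabilistic decoding problem as a geometric one, and the question of when this is possible goes back to Massey \cite{Massey}.

Chiang and Wolf \cite{CW} studied the question for the Lee metric, and S\'eguin \cite{Seguin} for additive metrics. Firer and Walker \cite{FW} dropped additivity. They found a matched metric for the $Z$-channel of every length, and conjectured that binary asymmetric channels have one too. Qureshi \cite{Qureshi} proved this, and Poplawski \cite{Pop} proved a weaker form. Firer and Walker also showed that a cycle of likelihood comparisons can rule out every metric, already on three letters. Criteria and algorithms for the existence of a matched metric appear in \cite{DF1,Qureshi}. D'Oliveira and Firer \cite{DF2} later asked how much is lost when a channel is replaced by one from a more tractable class, and they computed a measure of disagreement between two decoders on a uniformly random code.

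A cycle shows that NN decoding sometimes makes a different decision. It does not show that this happens with appreciable probability. In this work we keep the requirement that \emph{one metric serve all codes}, and we ask how close its error probability can be to the optimum. Our channels are memoryless and \emph{reasonable} in the sense of \cite{FW}. The results are as follows, where $n$ is the block length.

\begin{itemize}
\item If all transition probabilities are positive, there is an explicit metric that loses $O(n^{-1/2})$ in error probability on every code. For error probabilities down to $e^{-L}$, where $\log n\le L\le n$, its relative loss (Definition~\ref{loss}) is $O(L^{3/2}n^{-1/2})$.
\item If the channel is moreover irreversible as a Markov chain and has a nonsingular matrix, both orders are optimal among all metrics. In particular, the relative loss can be made to vanish exactly when $L=o(n^{1/3})$.
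\item If zeros are allowed, but the channel is irreducible and its zero-error capacity is zero, the NN error probability is at most a constant times a fixed power of the ML error probability. For a channel with positive zero-error capacity, every metric can fail with constant probability on a code that ML decodes without error.
\end{itemize}

The metric combines the channel with its time reversal, a familiar way of symmetrizing a Markov chain \cite{Fill}. Its decoder in effect uses the larger of two likelihoods. Rules of this kind are well known in universal decoding, where merging two decoders costs only a constant factor \emph{on average over a random code} \cite{FL}; see also \cite{EF}, and \cite{TM} for typical and expurgated random codes. That argument does not apply to an arbitrary code, and our lower bound shows that its conclusion fails there. The literature on mismatched decoding \cite{SGSM} mostly fixes a decoding rule, which need not be symmetric, and looks for good codes. Here the metric is chosen first and the code is chosen against it.

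Section~\ref{defs} contains the definitions and two examples. In Section~\ref{upper} we construct the metric and bound its loss. In Section~\ref{lower} we prove the lower bounds and list some remaining questions.

\section{Approximately matched metrics and channels}\label{defs}

Let $\cX$ be an alphabet with $q\ge2$ letters, and write $W(b|a)$ for the probability that $b$ is received when $a$ is sent. Throughout, $W$ is
\begin{itemize}
\item \emph{reasonable}: $W(a|a)>W(a|b)$ whenever $b\ne a$; and
\item \emph{irreducible}: the graph with an arc $a\to b$ whenever $W(b|a)>0$ is strongly connected.
\end{itemize}
The first condition is necessary for a matched metric to exist \cite{FW}. The second holds in particular if $W$ is \emph{positive}, i.e., has no zero entry. It implies that $W$ has a unique stationary distribution $\pi=\pi W$, and that $\pi$ is positive. Put
\[
V(b|a)=\frac{\pi(b)W(a|b)}{\pi(a)},\qquad K(a,b)=\frac{W(b|a)}{\pi(b)}=\frac{V(a|b)}{\pi(a)}.
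\]
The channel $V$ is the \emph{time reversal} of $W$, and $W$ is \emph{reversible} if $V=W$. We extend $W,V,\pi,K$ to words by taking products over coordinates.

A code is a nonempty set $\cC\subseteq\cX^n$ whose words are equally likely. Let $\ML(\cC)$ be its error probability under ML decoding. For a metric $d$ on $\cX^n$, let $P_d(\cC)$ be its error probability under NN decoding, with ties broken uniformly at random. Then $P_d(\cC)\ge\ML(\cC)$, with equality when $d$ is matched.

\begin{definition}\label{loss}
The \emph{additive loss} of $d$ and its \emph{relative loss at level} $L$ are
\[
\Delta(d)=\max_{\cC}\,\bigl(P_d(\cC)-\ML(\cC)\bigr),\qquad
\Lambda(d,L)=\max_{\cC}\,\log\frac{P_d(\cC)+e^{-L}}{\ML(\cC)+e^{-L}} .
\]
\end{definition}

Both maxima run over all codes of length $n$, of every size. The function $\Lambda(d,L)$ is nondecreasing in $L$. If $\Lambda(d,L)\le t$, then $P_d(\cC)\le(2e^t-1)\ML(\cC)$ for every code with $\ML(\cC)\ge e^{-L}$.

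Logarithms are natural, and $H$ and $D$ denote entropy and relative entropy. The symbols $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they and the constants in $O(\cdot)$ depend only on $W$.

As observed in \cite{FW}, the triangle inequality is not the difficulty: a symmetric function that is zero on the diagonal and takes values in $[1,2]$ elsewhere is a metric. If $W$ is reversible, then $K$ is symmetric, and so
\begin{equation}\label{rev}
d(x,y)=1+\frac1{1+K(y,x)}\qquad(x\ne y)
\end{equation}
is matched to the $n$-fold channel. This covers the binary asymmetric channels with positive entries treated in \cite{Qureshi}. Our concern is therefore with irreversible channels.

\begin{example}\label{three}
The three-letter channel without a matched metric in \cite{FW} has a circulant matrix with distinct entries $\frac12,\frac13,\frac16$, the largest on the diagonal. It is positive, irreversible and nonsingular. For $q\ge3$, almost every positive reasonable channel is irreversible and nonsingular.
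\end{example}

The next example shows that some assumption on the zeros of $W$ is needed.

\begin{example}[\textbf{A channel far from every metric}]\label{typewriter}
Let $\cX=\Z_4$, $W(a|a)=1-p$ and $W(a+1|a)=p$, where $0<p<\frac12$. Every coset of $\{0,2\}^n$ has $\ML=0$. We claim that for every metric $d$, some coset has
\[
P_d\ge\tfrac14\bigl(1-(1-p)^n\bigr).
\]
Fix a word $y$ and a nonzero $e\in\{0,1\}^n$, and set $d_j=d(y+je,\,y+(j+1)e)$ for $j\in\Z_4$. Suppose that $y+je$ is sent, its coset is the code, and the noise is $e$. The received word is at distance $d_j$ from the sent word and at distance $d_{j+1}$ from the codeword $y+(j+2)e$. Either $d_j>d_{j+1}$ for some $j$, or all four distances are equal. In both cases the error probability averaged over $j$ is at least $\frac14$. Averaging over $y$ and $e$ proves the claim.
\end{example}

\section{A metric for irreversible channels}\label{upper}

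We now show that the behavior in Example~\ref{typewriter} cannot occur when the zero-error capacity is zero, i.e., when any two input letters have a common possible output.

\begin{theorem}\label{main}
Let $W$ be reasonable and irreducible. There are metrics $d_n$ on $\cX^n$, $n\ge3$, and constants $C,\gamma>0$ with the following properties.
\begin{enumerate}
\item If $W$ is positive, then
\[
\Delta(d_n)\le\frac C{\sqrt n}\qquad\text{and}\qquad
\Lambda(d_n,L)\le \frac{CL^{3/2}}{\sqrt n}\quad\text{for }\log n\le L\le n.
\]
\item If any two input letters have a common possible output, then $P_{d_n}(\cC)\le C\,\ML(\cC)^\gamma$ for every code $\cC\subseteq\cX^n$.
\end{enumerate}
\end{theorem}

For reversible $W$ we use (\ref{rev}), so assume that $V\ne W$. Let $w\in(0,\frac12]$ be a lower bound for the nonzero entries of $W$ and $V$, and put $\delta_j=(w/2)^{j-1}/q$. The \emph{rank} $\ell(x)$ of a word $x$ is the largest $k\le q$ such that, for each $j\le k$, at least $j$ letters occur at least $\delta_jn$ times each in $x$. Every word has rank at least $1$. Call $(y,x)$ a \emph{forward pair} if $\ell(x)\ge\min\{\ell(y)+1,q\}$.

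Choose $\eta>0$ smaller than every ratio of two positive values of $K$ on $\cX^n\times\cX^n$. Set $\sigma(y,x)=\eta^{\ell(x)}K(y,x)$ for forward pairs and $\sigma(y,x)=0$ for all other pairs. Our metric is
\[
d_n(x,y)=1+\frac1{1+\max\{\sigma(y,x),\sigma(x,y)\}}\qquad(x\ne y).
\]

The proof of Theorem~\ref{main} uses three lemmas. For product distributions $f=\prod f_i$ and $g=\prod g_i$ on $\cX^n$, write
\[
h_i=\sum_{a\in\cX}\Bigl(\sqrt{f_i(a)}-\sqrt{g_i(a)}\Bigr)^2,\qquad h(f,g)=\sum_{i=1}^nh_i .
\]
Given a code $\cC$ with $M$ words, put
\[
F(x)=\max_{y\in\cC}W(x|y),\qquad G(x)=\max_{z\in\cC,\ \ell(z)=q}V(x|z),
\]
where an empty maximum is $0$, and let $\cB=\{x:G(x)\ge F(x)\}$.

\begin{lemma}\label{reduce}
For every code,
\[
P_{d_n}(\cC)-\ML(\cC)\le\frac1M\sum_{x\in\cB}F(x)+Ce^{-cn}.
\]
Moreover, $h\bigl(W(\cdot|y),V(\cdot|z)\bigr)\ge cn$ for every word $y$ and every word $z$ of rank $q$.
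\end{lemma}

\begin{proof}
Suppose that $y$ is sent, and let $j\le\min\{\ell(y),q-1\}$. Some $j$ letters occur at least $\delta_jn$ times each in $y$. Since $W$ is irreducible with positive diagonal, these letters have at least $j+1$ possible outputs. Each of these outputs has expected count at least $w\delta_jn=2\delta_{j+1}n$ in the received word $X$. By Hoeffding's inequality, $(y,X)$ is a forward pair except with probability $Ce^{-cn}$.

Now fix $x\notin\cB$ and an ML decision $y$ for $x$, and suppose that $(y,x)$ is a forward pair. We claim that every nearest codeword $z$ is an ML decision. If $x\in\cC$, this holds because $W$ is reasonable. Otherwise
\[
\max\{\sigma(z,x),\sigma(x,z)\}\ge\sigma(y,x)>0 .
\]
If $\sigma(z,x)\ge\sigma(y,x)$, then $W(x|z)\ge W(x|y)$, as claimed. If $\sigma(x,z)\ge\sigma(y,x)$, then $(x,z)$ is a forward pair, and the choice of $\eta$ forces $\ell(z)=\ell(x)=q$. Hence $K(x,z)\ge K(y,x)$, that is, $V(x|z)\ge F(x)$. This contradicts $x\notin\cB$. Any other received word $x$ contributes at most $F(x)/M$ to the difference of the error probabilities, and the first assertion follows.

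For the second, choose $a$ with $V(\cdot|a)\ne W(\cdot|a)$. For $b\ne a$ we have $V(a|a)=W(a|a)>W(a|b)$, so $V(\cdot|a)$ differs from every row of $W$. The letter $a$ occurs at least $\delta_qn$ times in $z$.
\end{proof}

The next lemma says that the upper envelopes of two well-separated families of product distributions have little overlap. Its proof uses exact identities for resampling one coordinate, in the spirit of Stein's method \cite{Stein}.

\begin{lemma}\label{envelope}
Let $\mathcal F$ and $\mathcal G$ be nonempty families, each of at most $M$ product distributions on $\cX^n$, all of whose one-letter probabilities are at least $w$. Suppose that $h(f,g)\ge\delta n$ for all $f\in\mathcal F$ and $g\in\mathcal G$. Then $F=\max_{f\in\mathcal F}f$ and $G=\max_{g\in\mathcal G}g$ satisfy
\[
\sum_{x:\,G(x)\ge F(x)}F(x)\le\frac{CM}{\sqrt n},
\]
where $C$ depends only on $q$, $w$ and $\delta$.
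\end{lemma}

\begin{proof}
For each $x$, fix $f\in\mathcal F$ and $g\in\mathcal G$ attaining $F(x)$ and $G(x)$; we suppress their dependence on $x$. Let $x'=x^{i,a}$ be $x$ with its $i$th letter replaced by $a$. Set
\[
\alpha(x)=\sum_{i,a}\bigl(F(x')-f(x')\bigr),\qquad s_f(x)=\sum_i\Bigl(\frac1{f_i(x_i)}-q\Bigr),
\]
and define $\beta(x)$ and $s_g(x)$ in the same way from $G$ and $g$. Every term of $\alpha$ and $\beta$ is nonnegative.

Under any one fixed $f$, the variable $s_f$ has mean zero and variance at most $n/w^2$. Summing over the family gives
\begin{equation}\label{score}
\sum_xF(x)|s_f(x)|\le M\sqrt n/w .
\end{equation}
We have $\sum_{i,a}(f(x')-f(x))=F(x)s_f(x)$ and $\sum_{x,i,a}(F(x')-F(x))=0$. Therefore
\begin{equation}\label{defect}
\sum_x\alpha(x)=-\sum_xF(x)s_f(x)\le M\sqrt n/w .
\end{equation}
The same bounds hold for $G$, $s_g$ and $\beta$.

\textbf{Words where $F$ and $G$ are comparable.} Let $\mathcal M=\{x:w^2\le G(x)/F(x)\le w^{-2}\}$. The function $\Phi(u,v)=uv/(u+v)$ has partial derivatives $\Phi_u,\Phi_v\in[0,1]$, and it satisfies the identity
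\[
\Phi(u',v')-\Phi(u,v)=\Phi_u\cdot(u'-u)+\Phi_v\cdot(v'-v)-\frac{(u'v-uv')^2}{(u+v)^2(u'+v')},
\]
with the derivatives taken at $(u,v)$. Apply it with $u=f(x)$, $v=g(x)$, $u'=f(x')$ and $v'=g(x')$, and note that
\[
\Phi(F(x'),G(x'))\le\Phi(u',v')+(F(x')-u')+(G(x')-v').
\]
The differences $\Phi(F(x'),G(x'))-\Phi(F(x),G(x))$ sum to zero over $x,i,a$. Thus (\ref{score}) and (\ref{defect}) give
\[
\sum_{x,i,a}\frac{(u'v-uv')^2}{(u+v)^2(u'+v')}\le\frac{4M\sqrt n}w .
\]
For $x\in\mathcal M$, the summand is at least
\[
cF(x)\Bigl(\frac{f_i(a)}{f_i(x_i)}-\frac{g_i(a)}{g_i(x_i)}\Bigr)^2 .
\]
The vectors $f_i/f_i(x_i)$ and $g_i/g_i(x_i)$ have sums at least $1$ and normalize to $f_i$ and $g_i$. Their $\ell_1$ distance is therefore at least $\frac12\|f_i-g_i\|_1$, so the sum over $a$ is at least $cF(x)h_i$. Summing over $i$ yields
\begin{equation}\label{middle}
\sum_{x\in\mathcal M}F(x)\le CM/\sqrt n .
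\end{equation}

\textbf{Words where $G$ is much larger.} Let
\[
\psi(x)=\max\Bigl\{\log\frac{G(x)}{F(x)},0\Bigr\},\qquad p_i(x,a)=\frac{F(x^{i,a})}{\sum_bF(x^{i,b})}.
\]
The weight $F(x)p_i(x,a)$ is symmetric in $x$ and $x'$, so
\[
\sum_{x,i,a}F(x)p_i(x,a)\bigl(\psi(x')-\psi(x)\bigr)=0 .
\]
Changing one letter multiplies $G/F$ by a factor in $[w^2,w^{-2}]$, so $|\psi(x')-\psi(x)|\le C$. Also $F(x)\sum_{i,a}|p_i(x,a)-f_i(a)|\le2\alpha(x)$. By (\ref{defect}),
\begin{equation}\label{drift}
\sum_xF(x)\sum_{i,a}f_i(a)\bigl(\psi(x')-\psi(x)\bigr)\ge-CM\sqrt n .
\end{equation}
Words with $G(x)<w^2F(x)$ contribute zero to this sum. Words in $\mathcal M$ contribute at most $CM\sqrt n$, by (\ref{middle}). If $G(x)>w^{-2}F(x)$, then $g(x')\ge F(x)$ and
\[
\psi(x')-\psi(x)\le\log\frac{g_i(a)}{f_i(a)}-\log\frac{g_i(x_i)}{f_i(x_i)}+\frac{G(x')-g(x')}{g(x')} .
\]
Such a word therefore contributes at most
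\[
-F(x)\bigl(D(f\|g)+\psi(x)\bigr)+\beta(x)\le-\delta nF(x)+\beta(x),
\]
since $D(f\|g)\ge h(f,g)$. By (\ref{drift}) and the bound on $\sum_x\beta(x)$, the sum of $F$ over these words is at most $CM/\sqrt n$. Together with (\ref{middle}), this proves the lemma.
\end{proof}

For small error probabilities we compare NN decoding with ML decoding after a few erasures. Let $P_\theta(\cC)$ be the ML error probability when each received letter is also erased, independently, with probability $\theta$. The following lemma allows zeros in $W$.

\begin{lemma}\label{erase}
For every code and every $0<\theta\le1$,
\[
P_{d_n}(\cC)\le P_\theta(\cC)+Ce^{-c\theta n}.
\]
\end{lemma}

\begin{proof}
Let $Y$ be the sent word, $X$ the received word and $I$ the set of erased positions. Let $\hat y_I(x)$ be a deterministic ML decision based on the letters outside $I$. Since $F(x)\ge W(x|\hat y_I(x))$ for all $x$,
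\[
\frac1M\sum_{x\in\cB}F(x)\le P_\theta(\cC)-\ML(\cC)+\Pr\bigl(\hat y_I(X)=Y,\ X\in\cB\bigr).
\]
By Lemma~\ref{reduce}, it suffices to bound the last probability by $2e^{-c\theta n}$.

For $z\in\cC$ of rank $q$, put $f=W(\cdot|Y)$, $g=V(\cdot|z)$ and
\[
T_z=\prod_{i\notin I}\frac{g_i(X_i)}{f_i(X_i)}\ \prod_{i\in I}e^{h_i/2}\sqrt{\frac{g_i(X_i)}{f_i(X_i)}} .
\]
Condition on $I$. The event $\hat y_I(X)=Y$ does not involve the letters in $I$. Averaging over those letters gives a factor at most $1$, because $\sum_a\sqrt{f_i(a)g_i(a)}=1-h_i/2\le e^{-h_i/2}$. Writing $\bar x$ and $\bar z$ for restrictions to the positions outside $I$, we get
\begin{equation}\label{markov}
\E\Bigl[\one\{\hat y_I(X)=Y\}\sum_zT_z\Bigr]\le\frac1M\sum_z\sum_{\bar x}V(\bar x|\bar z)\le1 .
\end{equation}

Now condition instead on $(X,Y)$ with $X\in\cB$, and take $z$ attaining $G(X)$. Then $R=\log(g(X)/f(X))\ge0$, and $h=h(f,g)\ge cn$. The numbers
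\[
\xi_i=\tfrac12\Bigl(h_i-\log\frac{g_i(X_i)}{f_i(X_i)}\Bigr)
\]
are bounded by a constant and sum to $(h-R)/2$, and $\log T_z=R+\sum_{i\in I}\xi_i$. The set $I$ is independent of $(X,Y)$. By Bernstein's inequality, except with probability $e^{-c\theta n}$,
\[
\log T_z\ge R+\frac{\theta(h-R)}2-\frac{\theta h}4\ge\frac{\theta h}4\ge c\theta n .
\]
Markov's inequality applied to (\ref{markov}) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Suppose first that $W$ is positive. The bound on $\Delta(d_n)$ follows from Lemmas~\ref{reduce} and~\ref{envelope}.

For the relative loss, put $t=L^{3/2}/\sqrt n$. Choose a constant $A$ so that the error term in Lemma~\ref{erase} is at most $Ce^{-2L}$ when $\theta=AL/n$. If $L>n/A$, the trivial bound $\Lambda(d_n,L)\le\log(1+e^L)\le Ct$ suffices. So assume $\theta\le1$.

A receiver can fill the erased positions with independent uniform letters and apply the ML decoder of $W$. The resulting word $X'$ is an output of the channel $W_\theta=(1-\theta)W+\theta/q$. Given $Y$, the variable $\log\bigl(W_\theta(X'|Y)/W(X'|Y)\bigr)$ is a sum of $n$ independent terms, each of size $O(\theta)$ and mean $O(\theta^2)$. By Hoeffding's inequality, except with probability $e^{-2L}$ it is at most
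\[
C\bigl(n\theta^2+\theta\sqrt{nL}\bigr)\le Ct .
\]
Changing measure gives $P_\theta\le e^{Ct}\ML+e^{-2L}$, and hence $P_{d_n}\le e^{Ct}\ML+Ce^{-2L}$. Since $e^{-L}\le1/n\le t$, we obtain $P_{d_n}+e^{-L}\le e^{Ct}(\ML+e^{-L})$. This proves the first part.

For the second part, we may assume $M\ge2$. Fix $I$ and put $y^*=\hat y_I(x)$. For every $x$,
\[
\sum_{y\in\cC}W(x|y)-F(x)\ge\sum_{y\in\cC\setminus\{y^*\}}\min\{W(x|y),W(x|y^*)\}.
\]
Sum over the letters of $x$ in $I$. Since any two input letters have a common output, the right side becomes at least $w^{|I|}\sum_{y\ne y^*}W(\bar x|\bar y)$. Thus the error probability of $\hat y_I$ is at most $w^{-|I|}\varepsilon$, where $\varepsilon=\ML(\cC)$.

Averaging over $I$ gives $P_\theta\le e^{\theta n/w}\varepsilon$, and taking $I$ to be all positions gives $\varepsilon\ge w^n/2$. Hence $\theta=\frac w{2n}\log(1/\varepsilon)$ lies in $(0,1]$. With this choice, Lemma~\ref{erase} gives $P_{d_n}\le\varepsilon^{1/2}+C\varepsilon^{c}$.
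\end{proof}

Taking $L=En$ with $0<E\le1$ shows what happens to error exponents. On a positive channel, for large $n$, every code with $\ML\le e^{-En}$ has
\[
P_{d_n}\le2e^{-(E-CE^{3/2})n}.
\]

\section{The loss that no metric avoids}\label{lower}

The orders in the first part of Theorem~\ref{main} are not artifacts of our construction.

\begin{theorem}\label{converse}
Let $W$ be reasonable, positive, irreversible and nonsingular. There are $c>0$ and $n_0$ such that, for $n\ge n_0$, every metric $d$ on $\cX^n$ satisfies
\[
\Delta(d)\ge\frac c{\sqrt n}\qquad\text{and}\qquad
\Lambda(d,L)\ge\frac{cL^{3/2}}{\sqrt n}\quad\text{for }1\le L\le n.
\]
\end{theorem}

The proof uses only the symmetry of $d$. We take the union of two random codes. The second is larger by a factor $e^{O(L)}$ and is very reliable on $W$, but its outputs under $V$ resemble the outputs of the first code under $W$. An averaged form of the cycle obstruction of \cite{FW} shows that a metric must often confuse the two.

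We need two lemmas. The first supplies the distributions of the codes. For families $Q=(Q_0,Q_1)$ and $Q'=(Q'_0,Q'_1)$ of distributions and weights $\nu(0),\nu(1)$, write $H(Q)=\sum_u\nu(u)H(Q_u)$ and $D(Q\|Q')=\sum_u\nu(u)D(Q_u\|Q'_u)$.

\begin{lemma}\label{share}
For $W$ as in Theorem~\ref{converse}, there are a positive distribution $\nu$ on $\{0,1\}$ and positive distributions $P_u,P'_u$ on $\cX$ such that
\[
\sum_u\nu(u)P_u=\sum_u\nu(u)P'_u=\pi,\qquad Q_u:=P_uW=P'_uV,
\]
and such that $Q'_u:=P'_uW$ satisfies $H(Q')>H(Q)$.
\end{lemma}

\begin{proof}
Let $\psi(p)=D(pV\|\pi)-D(pW\|\pi)$. We claim that $\psi$ takes positive values arbitrarily near $\pi$. Suppose not. Let $p_{a,t}$ be the mixture of $\pi$ and the point mass at $a$, with weights $1-t$ and $t$. Then
\[
\frac{p_{a,t}V(b)}{\pi(b)}=1+t(K(b,a)-1),\qquad\frac{p_{a,t}W(b)}{\pi(b)}=1+t(K(a,b)-1).
\]
Interchanging $a$ and $b$ shows that $\sum_a\pi(a)\psi(p_{a,t})=0$. So for small $t>0$, every $p_{a,t}$ is an interior local maximum of $\psi$ with value $0$. Differentiating toward the point mass at a letter $a'$ gives
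\[
\sum_bV(b|a')\log\bigl(1+t(K(b,a)-1)\bigr)=\sum_bW(b|a')\log\bigl(1+t(K(a,b)-1)\bigr).
\]
Compare Taylor coefficients in $t$. The variable $K(b,a)$ with $b\sim V(\cdot|a')$ has the same moments, and hence the same distribution, as $K(a,b)$ with $b\sim W(\cdot|a')$. Since $W$ is reasonable, the first variable equals $K(a,a)$ only for $b=a$. Hence $V(a|a')\ge W(a|a')$ for all $a$ and $a'$. This forces $V=W$, a contradiction.

Choose $p$ near $\pi$ with $\psi(p)>0$. Put $\nu(1)=\varepsilon$, $P'_1=p$ and $P'_0=(\pi-\varepsilon p)/(1-\varepsilon)$. Then $\psi(P'_0)=O(\varepsilon^2)$, so for small $\varepsilon$,
\[
H(Q')-H(Q)=\sum_u\nu(u)\psi(P'_u)>0 .
\]
Finally, set $P_u=P'_uVW^{-1}$. These vectors have sum $1$ and average $\pi$, and they are positive when $p$ is close enough to $\pi$.
\end{proof}

Note that $Q_0\ne Q_1$, since $H(Q)<H(Q')\le H(\pi)$. Also $D(Q\|Q')>0$.

The second lemma closes sequences of joint types into cycles of bounded length. The \emph{count matrix} of a pair of words records how often each pair of letters occurs in the same position.

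\begin{lemma}\label{cycle}
Let $J_0$ be a positive distribution on $\cY\times\cY$ with equal marginals, where $|\cY|\ge3$, and let $r=|\cY|!$. There is $\delta>0$ such that the following holds for large $n$. Let $N_i$, $i\in\Z_r$, be integer matrices with total $n$ and entries within $\delta n$ of those of $nJ_0$. Suppose that the column sums of each $N_i$ are the row sums of $N_{i+1}$. Then there are words $\xi_i\in\cY^n$ such that $(\xi_i,\xi_{i+1})$ has count matrix $N_i$ for every $i\in\Z_r$.
\end{lemma}

\begin{proof}
Subtract from $J_0$ a small multiple of the uniform distribution. What remains is a nonnegative circulation, and so is a combination of simple directed cycles. The length of each cycle divides $r$. Run around each cycle from a uniform starting point, and mix these distributions with the uniform distribution on $\cY^{\Z_r}$. This gives a positive distribution $\Gamma$ on $\cY^{\Z_r}$ under which every consecutive pair has distribution $J_0$.

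We must choose a multiset of $n$ elements of $\cY^{\Z_r}$, one for each position of the words. Start with multiplicities $\lfloor n\Gamma\rfloor$, and fix a letter $o$. A family of matrices with compatible row and column sums is determined by (i) the entries outside row and column $o$, (ii) the row sums at letters other than $o$, and (iii) the total.

Correct these in order. For (i), adjust the multiplicity of the sequence that has $a,b\ne o$ at places $i,i+1$ and $o$ elsewhere. For (ii), use the sequences with just one letter other than $o$. For (iii), use the constant sequence $o$. No step disturbs an earlier one. Each adjustment is at most a constant times $\delta n+1$, so the multiplicities stay nonnegative if $\delta$ is small.
\end{proof}

We shall also use the following consequence of the Berry--Esseen theorem.
\begin{itemize}
\item[(A)] A sum of $n$ independent uniformly bounded variables, at least $cn$ of which have variance at least $c$, lies in any given interval of length $2$ with probability at most $C/\sqrt n$.
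\end{itemize}

\begin{proof}[Proof of Theorem~\ref{converse}]
Fix the distributions of Lemma~\ref{share}, and put
\[
H_W=\sum_a\pi(a)H(W(\cdot|a)),\qquad I_0=H(Q)-H_W .
\]
The channel $V$ has the same average row entropy $H_W$ under $\pi$. So $I_0$ is the conditional mutual information given $u$, both for $P_u$ through $W$ and for $P'_u$ through $V$. By positivity, $I_0<H(P)$ and $I_0<H(P')$.

Let $1\le L\le s_0^2n$, and set $s=\sqrt{L/n}$ and $t=sL=L^{3/2}/\sqrt n$. A large constant $B$ will be fixed in Step 4, and $s_0$ is then taken small enough. Note that $\sqrt n\le sn$.

\medskip
\textbf{Step 1: Tilted distributions.} In this step $u,u'\in\{0,1\}$ and $x,y$ are letters. We use Gallager's tilting \cite{Gallager}. Let $\beta=1/(1+s)$ and $\tilde P_u=P_u+e$, where $e$ is a small vector with sum zero. Define
\[
\iota(u,y,x)=\log\frac{W(x|y)^\beta}{\sum_a\tilde P_u(a)W(x|a)^\beta},
\]
\[
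T(u,y,x)=\kappa^{-1}\nu(u)\tilde P_u(y)W(x|y)e^{-s\iota(u,y,x)},
\]
where $\kappa$ normalizes $T$. Then $T(y|u,x)=\tilde P_u(y)e^{\iota(u,y,x)}$.

At $s=0$, the $x$-marginal of $T$ minus its $y$-marginal is $eW-e$. This linear map is invertible on vectors with sum zero. By the implicit function theorem, we can choose $e=O(s)$ so that the two marginals of $T$ agree.

Next we attach a second label $u'$. Define
\[
J(u',y,u,x)=T(u,y,x)\Bigl(\frac{\nu(u')P'_{u'}(x)}{\pi(x)}+e'(u',y)\Bigr),
\]
where $e'$ is the unique function for which $(u',y)$ has the same distribution as $(u,x)$. The equality of the marginals of $T$ gives $\sum_{u'}e'(u',y)=0$. At $s=0$ we have $e'=0$, because $P_uW=P'_uV$; hence $e'=O(s)$. Thus $J$ is a positive distribution on $\cY\times\cY$, where $\cY=\{0,1\}\times\cX$. It has equal marginals and is within $O(s)$ of its value $J_0$ at $s=0$.

Let $T'$ be the distribution of $(u',y,x)$ under $J$. At $s=0$ it equals $\nu(u')P'_{u'}(x)V(y|x)$. Put
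\[
\iota'(u',y,x)=\log\frac{T'(x|u',y)}{P'_{u'}(x)},\qquad\varphi(u,x)=\log\frac{Q_u(x)}{\pi(x)} .
\]
At $s=0$ we have $\iota=\log K(y,x)-\varphi(u,x)$ and $\iota'=\log K(y,x)-\varphi(u',y)$. Therefore
\begin{equation}\label{remainder}
\iota'=\iota+\varphi(u,x)-\varphi(u',y)+R,\qquad R=O(s).
\end{equation}

We also need that $\E_JR=O(s^2)$. The relative entropy between two distributions within $O(s)$ of a fixed positive distribution is $O(s^2)$. At $s=0$, both $U-Y-X$ and $U'-X-Y$ are Markov chains. It follows that, under $J$,
\begin{align*}
\E\,\iota&=H(X|U)-H(X|Y)+O(s^2),\\
\E\,\iota'&=H(Y|U')-H(Y|X)+O(s^2).
\end{align*}
The main terms agree, and the two $\varphi$ terms have equal means, because $(U,X)$ and $(U',Y)$ have the same distribution. This gives $\E_JR=O(s^2)$.

From now on $u,u',x,y,z$ are words of length $n$. Distributions are extended by products, and $\iota,\iota',\varphi,R$ by sums. Let $\tau=\E_T\iota=n(I_0+O(s))$ and $\omega=\kappa^ne^{s\tau}$. Then
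\begin{equation}\label{tilt}
\nu(u)\tilde P_u(y)W(x|y)=\omega\,T(u,y,x)\,e^{s(\iota-\tau)} .
\end{equation}
Here $-\log\omega$ is the relative entropy of $T$ from the left side, so $\omega=e^{-O(L)}$.

Since $W$ is reasonable, $\iota$ is a nonconstant function of $y_i$ in each coordinate, and (A) applies under $T(\cdot|u,x)$. As in \cite[Lemma 47]{PPV}, summing over unit intervals gives, for all $u$, $x$ and $v$,
\begin{equation}\label{tail}
\sum_{y:\,\iota(u,y,x)\ge v}\tilde P_u(y)=\sum_{y:\,\iota(u,y,x)\ge v}T(y|u,x)e^{-\iota(u,y,x)}\le\frac{Ce^{-v}}{\sqrt n}.
\end{equation}

\medskip
\textbf{Step 2: The code and its ML error.} Set
\[
M_1=\sqrt n\,e^{\tau-L},\qquad M_2=\sqrt n\,e^{\tau+BL},\qquad\Omega=\frac{\omega M_1e^{-t}}{\sqrt L}.
\]
Draw $u$ from $\nu$. Put each word $y$ into $\cC_1$ and into $\cC_2$ with respective probabilities
\[
p_{1,u}(y)=\min\{\tfrac12,M_1\tilde P_u(y)\},\qquad p_{2,u}(y)=\min\{\tfrac12,M_2P'_u(y)\},
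\]
all choices being independent given $u$. Let $\cC=\cC_1\cup\cC_2$. Expressions multiplied by $|\cC|$ are taken to be zero if $\cC$ is empty. We claim that, for a constant $B'\ge1$ depending on $B$,
\begin{equation}\label{mlbound}
\E\bigl[|\cC|\ML(\cC)\bigr]\le C\Omega,\qquad\E|\cC|\le2M_2\le e^{B'L}\Omega .
\end{equation}
The second assertion follows from $\omega=e^{-O(L)}$.

For the first, an error requires a sent word $y\in\cC_i$ and another word of some $\cC_j$ that is at least as likely. By (\ref{tilt}), (\ref{tail}) and (A), the case $i=j=1$ contributes at most
\[
\omega M_1\,\E_T\Bigl[e^{s(\iota-\tau)}\min\{1,Ce^{\tau-L-\iota}\}\Bigr]
\le\frac{C\omega M_1e^{-t}}{\sqrt n}\sum_{m\in\Z}e^{sm}\min\{1,e^{-m}\}\le C\Omega,
\]
since the last sum is $O(1/s)$ and $s\sqrt n=\sqrt L$.

For the other cases, let $Q^{(1)}_u=\tilde P_uW$ and $Q^{(2)}_u=Q'_u$. The expected number of words of $\cC_j$ with likelihood at least $W(x|y)$ is at most $M_2Q^{(j)}_u(x)/W(x|y)$. Draw $y$ from $\tilde P_u$ if $i=1$ and from $P'_u$ if $i=2$, and send it through $W$. Then $\log\bigl(W(x|y)/Q^{(j)}_u(x)\bigr)$ is a sum of $n$ independent bounded terms with mean
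\[
H(Q^{(i)})+D(Q^{(i)}\|Q^{(j)})-H_W+O(s).
\]
For $(i,j)\ne(1,1)$ and small $s$, Lemma~\ref{share} shows that this mean exceeds $I_0$ by a fixed amount. On the other hand, $\frac1n\log M_2=I_0+O(s+Bs^2)$. By Hoeffding's inequality, these three cases contribute at most $CM_2e^{-cn}$. This is at most $C\Omega$ when $s_0$ is small, which proves (\ref{mlbound}).

\medskip
\textbf{Step 3: Pairs of words at a given likelihood level.} Fix letters $a\ne b$, and put
\[
\lambda=\beta\log\frac{W(a|a)W(b|b)}{W(a|b)W(b|a)} .
\]
This number lies between two positive constants. For each integer $j$ with $0\le j<\min\{L,\sqrt n\}$, we construct a distribution $\mu=\mu_j$ on pairs $\bigl((u',y),(u,x)\bigr)\in\cY^n\times\cY^n$ that is supported where
\begin{equation}\label{window}
\tau+j\lambda\le\iota(u,y,x)<\tau+(j+1)\lambda .
\end{equation}

Let $k=|\cY|$. Consider the compositions of words in $\cY^n$ whose letter counts are all within $\sqrt n$ of their means under the marginal of $J$. There are at least $cn^{(k-1)/2}$ of them. Divide them into $O(\sqrt n)$ \emph{slices} according to the integer part of $\varphi$. Discard the slices with fewer than $c'n^{(k-2)/2}$ members, where $c'$ is small enough that half of the compositions remain. Choose $S$ uniformly from those remaining, and choose $S'$ uniformly from the slice of $S$. Any given pair $(S,S')$ has probability at most $C\sqrt n\,n^{-(k-1)}$.

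Next choose an integer matrix $N$ with row sums $S$ and column sums $S'$. Let $o=(0,a)$ and $o'=(0,b)$. The $(k-1)^2$ entries outside row and column $o$ determine $N$. Choose all of them except $N(o',o')$ independently and uniformly within $\sqrt n$ of the corresponding entries of $nJ$. Increasing $N(o',o')$ by one increases $\iota$ by $\lambda$, so exactly one value of this entry satisfies (\ref{window}). With that value, $N=nJ+O(\sqrt n)$. Finally, choose a uniform pair of words with count matrix $N$. This defines $\mu$.

Each possible $N$ has probability at most
\[
C\sqrt n\;n^{-(k-1)}\,n^{-((k-1)^2-1)/2}=Cn\cdot n^{-(k^2-1)/2}.
\]
By Stirling's formula, its probability under $J$ is at least $cn^{-(k^2-1)/2}$. Hence $\mu\le CnJ$ pointwise.

On the support of $\mu$ we have $|\varphi(u,x)-\varphi(u',y)|\le1$. Moreover, every letter occurs at least $cn$ times in both $x$ and $y$. Since $Q_0\ne Q_1$, we may apply (A) to $\varphi(u',y)$ under $J(\cdot|u,y,x)$, and to $\varphi(u,x)$ under $J(\cdot|u',y,x)$. This gives the marginal bounds
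\begin{equation}\label{dominate}
\mu(u,y,x)\le C\sqrt n\,T(u,y,x),\qquad\mu(u',y,x)\le C\sqrt n\,T'(u',y,x).
\end{equation}
On the support we also have $R=O(ns^2+s\sqrt n)=O(L)$. By (\ref{remainder}) and (\ref{window}),
\begin{equation}\label{outlevel}
\iota'(u',y,x)\le\tau+C_1L .
\end{equation}
The constants in (\ref{dominate}) and (\ref{outlevel}) do not depend on $B$.

Lastly, every pair in the support has joint type $J_0+O(s)$. The inequalities $I_0<H(P)$, $I_0<H(P')$ and $D(Q\|Q')>0$ therefore give, for small $s_0$ and large $n$,
\begin{equation}\label{small}
p_{1,u}(y)=M_1\tilde P_u(y),\quad p_{2,u'}(x)=M_2P'_{u'}(x),\quad\frac{2M_2Q'_u(x)}{W(x|y)}\le\frac12 .
\end{equation}

\medskip
\textbf{Step 4: Using the symmetry of $d$.} Let $\rho(u,x)$ be the least radius $\rho$ such that
\[
\sum_{z:\,d(x,z)\le\rho}p_{2,u}(z)\ge1,
\]
and let $\rho(u,x)=\infty$ if there is no such radius. Take $r$ from Lemma~\ref{cycle}. We first show that
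\begin{equation}\label{descent}
\mu\bigl(\rho(u',y)\ge\rho(u,x)\bigr)\ge1/r .
\end{equation}
Choose a remaining slice with probability proportional to its size, and choose $S_i$, $i\in\Z_r$, independently and uniformly from it. Choose $N_i$ from $(S_i,S_{i+1})$ as in Step 3. By Lemma~\ref{cycle}, these matrices are realized by a cycle of words $\xi_i$. Apply one uniformly random permutation of positions to all the words. Each pair $(\xi_i,\xi_{i+1})$ then has distribution $\mu$. Since $\rho$ cannot increase strictly all the way around a cycle, (\ref{descent}) follows.

By the definition of $\rho$, the words $x$ with $d(y,x)<\rho(u',y)$ have total $p_{2,u'}$-weight less than $1$. Combining this with (\ref{dominate}), (\ref{outlevel}) and (\ref{small}), we get
\[
\mu\bigl(d(y,x)<\rho(u',y)\bigr)\le\frac{C\sqrt n\,e^{\tau+C_1L}}{M_2}=Ce^{(C_1-B)L}.
\]
Fix $B$ so that this is at most $1/(2r)$ for all $L\ge1$. Then, with $\mu$-probability at least $1/(2r)$,
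\[
d(x,y)=d(y,x)\ge\rho(u',y)\ge\rho(u,x).
\]

Call $(u,y,x)$ \emph{vulnerable} if it occurs in the support of some $\mu_j$ and $d(x,y)\ge\rho(u,x)$. By (\ref{dominate}), each $j$ supplies vulnerable triples of total $T$-probability at least $c/\sqrt n$. The intervals (\ref{window}) are disjoint, so
\begin{equation}\label{vulnerable}
T(\text{vulnerable triples})\ge c\min\{L,\sqrt n\}/\sqrt n .
\end{equation}

\medskip
\textbf{Step 5: The loss.} Fix a vulnerable triple $(u,y,x)$, and let
\[
\mathcal D=\{z:W(x|z)>W(x|y)/2\}.
\]
Since $\iota(u,y,x)\ge\tau$, (\ref{tail}) shows that $\mathcal D$ has $p_{1,u}$-weight at most $C$. By (\ref{small}), its $p_{2,u}$-weight is at most $\frac12$. Consequently the words $z\notin\mathcal D$ with $d(x,z)\le d(x,y)$ have $p_{2,u}$-weight at least $\frac12$.

Given $u$, consider the following three events: $y\in\cC_1$; no other word of $\mathcal D$ is in $\cC$; and some $z\notin\mathcal D$ with $d(x,z)\le d(x,y)$ is in $\cC_2$. They are independent. As all inclusion probabilities are at most $\frac12$, they occur together with probability at least $cM_1\tilde P_u(y)$.

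When they occur, $y$ is the unique ML decision for $x$, and every other codeword has at most half its likelihood. The NN decoder chooses $y$ with probability at most $\frac12$. Hence $x$ contributes at least $W(x|y)/4$ to $|\cC|(P_d-\ML)$. For fixed $u$ and $x$, these joint events are disjoint for different $y$, and every received word contributes a nonnegative amount. By (\ref{tilt}) and (\ref{vulnerable}),
\[
\E\bigl[|\cC|(P_d-\ML)\bigr]\ge c\,\omega M_1\frac{\min\{L,\sqrt n\}}{\sqrt n}
=c\,\Omega e^t\min\{t,\sqrt L\}.
\]
Comparing with (\ref{mlbound}), we find a nonempty code for which
\[
P_d-\ML\ge c\,e^t\min\{t,1\}\bigl(\ML+e^{-B'L}\bigr).
\]

Taking $L=1$ gives $\Delta(d)\ge c/\sqrt n$, and hence $\Lambda(d,1)\ge c/\sqrt n$. For $1\le L\le s_0^2n$ we obtain
\[
\Lambda(d,B'L)\ge\log\bigl(1+ce^t\min\{t,1\}\bigr)\ge c't .
\]
This proves the theorem at levels between $B'$ and $B's_0^2n$. The remaining levels in $[1,n]$ follow from the monotonicity of $\Lambda(d,\cdot)$, after decreasing the constant.
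\end{proof}

Theorems~\ref{main} and~\ref{converse} together determine the order of the smallest possible loss, in particular for the channel of Example~\ref{three}.

\begin{corollary}
Let $W$ be reasonable, positive, irreversible and nonsingular. As $n\to\infty$, uniformly for $\log n\le L\le n$,
\[
\min_d\Delta(d)=\Theta\bigl(n^{-1/2}\bigr),\qquad\min_d\Lambda(d,L)=\Theta\bigl(L^{3/2}n^{-1/2}\bigr),
\]
where $d$ ranges over all metrics on $\cX^n$. A single metric attains both orders for all such $L$.
\end{corollary}

Three questions remain open. Nonsingularity was used only in Lemma~\ref{share}, and we expect that it can be removed. We have not proved the upper bound on $\Lambda$ for unbounded $L$ of smaller order than $\log n$. Finally, Example~\ref{typewriter} shows that a zero-error code can obstruct approximate matching, but we do not know which channels with positive zero-error capacity have such an obstruction.

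\end{document}
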